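\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\Sa{\mathcal{S}_{\alpha}}
\def\Nj{\mathcal{N}_j}
\def\eps{\varepsilon}
\def\Hel{\mathsf{H}}
\def\TV{\mathrm{TV}}

\title{Minimax error bounds for estimating the distribution of a H\"older gradient from noiseless random samples in two or more dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S$ be a function on $[0,1]^d$, $d\ge2$, whose gradient lies in a H\"older ball of known order $0<\alpha<1$. Given exact values of $S$ at $N$ independent, uniformly distributed locations, we wish to estimate the distribution of $\nabla S$ at a uniform random point. We prove that the minimax error in the $1$-Wasserstein distance has the exact order $N^{-\gamma}$, where
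\[
\gamma=\frac{\alpha}{d}+\frac{\alpha(1-\alpha)}{d+(2d-1)\alpha}.
\]
The rate is attained by correcting a coarse pilot estimate with local power spectra of the wave function $\exp(iS/\tau)$, using values of $\tau$ far below the aliasing threshold of a grid. Every deterministic choice of locations has worst-case error of order at least $N^{-\alpha/d}$. Methods that see only pointwise gradient estimates, with arbitrary errors of the best size that can be guaranteed, are also slower by a power of $N$.
\end{abstract}

\section{Introduction}
The gradient distribution of a function $S$ on $\Omega=[0,1]^d$ is the law $\mu_S$ of $\nabla S(X)$, where $X$ is uniform on $\Omega$. It records how often each slope occurs and discards where it occurs. Binned versions of it are standard image descriptors \cite{Dalal}. The usual way to estimate it from samples of $S$ is to take finite differences and form their histogram.

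Gurumoorthy, Rangarajan and Corring \cite{GRC} studied a different route, the \emph{wave function method}. For smooth $S$ with an almost everywhere nondegenerate Hessian, they showed that the power spectrum of $\exp(iS/\tau)$, integrated over a small neighborhood of a regular value, tends to the $\mu_S$-measure of that neighborhood as $\tau\to0$. Gurumoorthy and Rangarajan \cite{GR} treated $N$ equally spaced samples in one dimension. They found that aliasing keeps $\tau$ above a multiple of the grid spacing, and at that value they obtained an $O(1/N)$ error on a fixed interval of regular values. They left finite-sample bounds in higher dimensions open.

Both papers stress that the method never computes a gradient. The first asks explicitly what advantage the method has over finite differences and histograms, and the second stops short of claiming a better rate. We show that avoiding the gradient can gain a power of $N$, and we determine that power for H\"older gradients and random locations.

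\subsection{Main Contribution}
Fix $d\ge2$ and $0<\alpha<1$. Assume that $\nabla S$ is bounded by $1$ and is $\alpha$-H\"older with constant $1$. We observe $S$ without noise at $N$ independent uniform locations, and measure error in the $1$-Wasserstein distance. Put
\begin{equation}\label{eq:gamma}
\gamma=\frac{\alpha}{d}+\frac{\alpha(1-\alpha)}{d+(2d-1)\alpha},\qquad
\gamma_0=\frac{\alpha}{d}+\frac{\alpha(1-\alpha)}{d(d+\alpha)} ,
\end{equation}
so that $\alpha/d<\gamma_0<\gamma<1/d$. In this setting we answer the following questions.
\begin{enumerate}
\item \emph{Can $\tau$ be taken below the sample spacing $N^{-1/d}$?} Yes. Our estimator uses values of $\tau$ down to $N^{-\gamma(1+\alpha)/\alpha}$ and has expected error $O(N^{-\gamma})$ (Theorem~\ref{thm:upper}).
\item \emph{Can any estimator do better with these samples?} No. The minimax error has exact order $N^{-\gamma}$, with no logarithmic factor (Theorem~\ref{thm:lower}).
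\item \emph{Can deterministic locations do as well?} No. Even if they are chosen adaptively, the worst-case error has order at least $N^{-\alpha/d}$ (Theorem~\ref{thm:compare}(i)).
\item \emph{Is it enough to estimate gradients first?} No, if nothing is known about their errors beyond the best pointwise bound. The worst-case error then has order at least $N^{-\gamma_0}$ (Theorem~\ref{thm:compare}(ii)).
\end{enumerate}

\subsection{Brief exposition of the result}
The following count is only a guide to the proofs. Let $\delta=N^{-1/d}$. At a typical point the samples determine $\nabla S$ to within $\delta^\alpha$. To do better one needs $d+1$ samples in a small cluster, and such clusters are rare. Close \emph{pairs} are much more common: about $N^2r^d$ pairs lie within a distance $r\ll\delta$. Each gives one directional derivative to within $\eps=r^\alpha$. No pair determines a gradient, but together the pairs sample the one-dimensional projections of $\mu_S$.

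The coarse gradient sorts the pairs into about $\delta^{-\alpha d}$ groups, one for each ball of radius $\delta^\alpha$ in gradient space. Each ball has $(\delta^\alpha/\eps)^d$ bins of width $\eps$, and a projection superposes $(\delta^\alpha/\eps)^{d-1}$ of them. Resolving the bins should therefore take $(\delta^\alpha/\eps)^{2d-1}$ pairs per group. Equating this with $N^2r^d\delta^{\alpha d}$ gives $\eps=N^{-\gamma}$.

Two difficulties remain. First, the errors in the directional derivatives are systematic, and inverting projections can amplify them. The wave function resolves this: the errors become an $L^2$ perturbation of $\exp(iS/\tau)$, which Plancherel's theorem controls with no loss. Second, a lower bound must hide information from observations that contain no noise. We use a random function with coefficients at every scale between $r$ and $\delta$. Its gradient stays uncertain in the directions transverse to a close pair, even when all other samples are known.

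\subsection{Significance of the result and earlier work}
\begin{enumerate}
\item Over our class, $N$ random samples are as informative about $\mu_S$ as $N^{d\gamma/\alpha}$ grid samples. The exponent $d\gamma/\alpha$ tends to $2$ as $\alpha\to0$, in every dimension $d\ge2$. In comparison, $d\gamma_0/\alpha<1+1/d$. For $d=2$ and $\alpha=1/2$, the exponents $\alpha/d$, $\gamma_0$ and $\gamma$ are $1/4$, $3/10$ and $9/28$.
\item Recovery of the function behaves differently. Krieg and Sonnleitner \cite{KS} showed that random points match the best deterministic points for $L^q$ approximation of $W^s_p$ functions when $q<p$. For the gradient distribution, random points are better by a power of $N$.
\item Several ingredients come from elsewhere. Random sampling as a remedy for aliasing, and spectral estimates built from distinct pairs of samples, go back to Shapiro and Silverman \cite{SS} and Masry \cite{Masry}. Close pairs improve variance estimation under random design \cite{Shen,AL,Dob}, and \cite{Dob} combines a coarse scale with a fine one. Eftekhari, Wakin, Li and Constantine \cite{Eft} use differences between nearby points to estimate the second-moment matrix of $\nabla S$. Recovering a law from random projections is the problem of random coefficient regression \cite{BFH,HKM}, where the number $2d-1$ also appears. To our knowledge, the minimax rate for the whole gradient distribution from noiseless random samples had not been determined.
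\item Our bounds are uniform over a class of rough functions, and $\mu_S$ need not have a density. They are not directly comparable with the bound of \cite{GR}, which concerns one smooth function and one interval.
\end{enumerate}

Table~\ref{tab} collects the notation. We write $A\lesssim A'$ if $A\le CA'$ with $C$ depending only on $d$ and $\alpha$, and $A\asymp A'$ if both $A\lesssim A'$ and $A'\lesssim A$. The Fourier transform is $\widehat F(t)=\int F(u)e^{-it\cdot u}\,du$. Dyadic cubes are half-open. A cube $Q$ has center $x_Q$, and $aQ$ is its concentric dilate.

\begin{table}[ht]
\centering
\caption{List of important symbols}\label{tab}
\begin{tabular}{|l|l|}\hline
Symbols & Interpretation\\ \hline\hline
$\Sa,\ \mu_S,\ W$ & Function class, gradient distribution, Wasserstein distance\\ \hline
$X_n,\ \delta$ & Sample locations and their typical spacing $N^{-1/d}$\\ \hline
$r,\ \eps$ & Largest pair distance used, and target accuracy $r^\alpha$\\ \hline
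$g(x),\ \Delta(x)$ & Pilot gradient and its error bound\\ \hline
$\eta,\ \rho,\ \tau$ & Resolution, window radius, and wave parameter $\tau=\rho\eta$\\ \hline
$\phi,\ P,\ \widetilde P$ & Local wave function, its power spectrum, the sampled spectrum\\ \hline
\end{tabular}
\end{table}

\section{Nature of the function $S$ and the pilot gradient}
Throughout, $d\ge2$, $0<\alpha<1$ and $N\ge4$. Define
\[
\Sa=\{S\in C^1(\Omega):\ |\nabla S(x)|\le1,\ |\nabla S(x)-\nabla S(y)|\le|x-y|^\alpha\ \text{for all }x,y\in\Omega\}.
\]
The data are $(X_n,S(X_n))$, $1\le n\le N$, where the $X_n$ are independent and uniform on $\Omega$. For measures of total mass one let
\[
W(\nu,\nu')=\sup\Big\{\int f\,d(\nu-\nu'):\ f\text{ is $1$-Lipschitz}\Big\}.
\]
For probability measures this is the $1$-Wasserstein distance. We use the same formula for compactly supported signed measures.

Let $m=\lceil N/2\rceil$. We reserve the first $m$ samples for the power spectrum and call the others \emph{pilot samples}. All lemmas are proved in Appendix~\ref{app}.

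\begin{lemma}[Pilot Lemma]\label{lem:pilot}
From the pilot samples one can compute measurable functions $g:\Omega\to\R^d$ and $\Delta:\Omega\to(0,C_1]$, with $C_1=C_1(d)$, such that for all $S\in\Sa$ and $x\in\Omega$,
\[
|g(x)-\nabla S(x)|\le\Delta(x),\qquad \E\,\Delta(x)^p\le C(d,\alpha,p)\,\delta^{\alpha p}\quad(p>0).
\]
\end{lemma}

Let $B_x$ be the ball with center $g(x)$ and radius $2\Delta(x)$. All these balls lie in the ball $B_*$ of radius $1+3C_1$ about the origin. For a function $f$ on $B_*$, let $\bar f_x$ be its mean over $B_x$, and define
\[
f_x(u)=\min\Big\{1,\Big(2-\frac{|u-g(x)|}{\Delta(x)}\Big)_+\Big\}\,\big(f(u)-\bar f_x\big),
\]
which we extend by zero outside $B_x$.

\begin{lemma}[Localization Lemma]\label{lem:local}
If $f\in H^1(B_*)$, then $\|\nabla f_x\|_{L^2(\R^d)}\lesssim\|\nabla f\|_{L^2(B_*)}$. If $f$ is $1$-Lipschitz, then $f_x$ is $5$-Lipschitz, $|f_x|\le4\Delta(x)$, and
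\begin{equation}\label{eq:split}
\int f\,d\mu_S=\int_\Omega\bar f_x\,dx+\int_\Omega f_x(\nabla S(x))\,dx .
\end{equation}
\end{lemma}

The first term of \eqref{eq:split} is known from the pilot samples. We estimate the second with power spectra.

\section{The local power spectrum and its sampled version}
Fix a smooth radial function $\chi$ that is positive on the open unit ball, vanishes outside it, and has $\int\chi^2=1$. For a ball $B(x,\rho)\subset\Omega$ and $\tau>0$, define
\begin{equation}\label{eq:P}
\phi(y)=\rho^{-d/2}\chi\Big(\frac{y-x}{\rho}\Big)e^{iS(y)/\tau},\qquad
P(u)=\frac1{(2\pi\tau)^d}\Big|\int\phi(y)e^{-iu\cdot y/\tau}dy\Big|^2 .
\end{equation}
By Plancherel's theorem $P$ is a probability density. Its sampled version is the discrete power spectrum with the diagonal removed:
\begin{equation}\label{eq:Pt}
\widetilde P(u)=\frac{1}{(2\pi\tau)^d\,m(m-1)}\bigg[\Big|\sum_{n=1}^m\phi(X_n)e^{-iu\cdot X_n/\tau}\Big|^2-\sum_{n=1}^m|\phi(X_n)|^2\bigg].
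\end{equation}
Only products of two independent factors remain in \eqref{eq:Pt}, so
\begin{equation}\label{eq:unbiased}
\E\widetilde P(u)=P(u)\qquad\text{for all }u\text{ and all }\tau>0 .
\end{equation}
There is no aliasing error. The cost of a small $\tau$ appears in the variance.

\section{Range of $\tau$ and definition of the estimator}\label{sec:est}
Let $D=d+(2d-1)\alpha$, and set
\begin{equation}\label{eq:r}
r=\delta N^{-(1-\alpha)/D},\qquad \eps=r^\alpha=N^{-\gamma}.
\end{equation}
Then $r\le\eps$, $Nr^d\le1$, and
\begin{equation}\label{eq:balance}
N^2r^d\eps^{2d-1}=\delta^{\alpha(d-1)} .
\end{equation}
To each resolution $\eta\ge\eps$ we attach
\begin{equation}\label{eq:tau}
\rho=r(\eps/\eta)^{1/4},\qquad\tau=\rho\eta .
\end{equation}
Thus $\tau$ ranges over $[r^{1+\alpha},\infty)$. Let $\Omega_r$ be the set of points of $\Omega$ at distance at least $r$ from its boundary. For $x\in\Omega_r$, write $\phi_{x,\eta}$, $P_{x,\eta}$ and $\widetilde P_{x,\eta}$ for the functions in \eqref{eq:P} and \eqref{eq:Pt} with the parameters \eqref{eq:tau}.

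The autocorrelation $A(t)=\int\chi(y+t)\chi(y)\,dy$ is smooth, radial, and positive for $|t|<2$. Fix a smooth $\psi\ge0$ supported in $[1/2,1]$ with $\int\psi(s)\,ds/s=1$. Let $k$ be the real, even Schwartz function with
\[
\widehat k(t)=\psi(|t|)/A(t),
\]
understood to be zero where $\psi(|t|)=0$, and put $k_\eta(u)=\eta^{-d}k(u/\eta)$. This filter keeps the details of size $\eta$ and undoes the blur of the window. We add the filtered spectra as in Calder\'on's reproducing formula:
\begin{equation}\label{eq:px}
p_x(u)=\int_\eps^\infty(k_\eta*\widetilde P_{x,\eta})(u)\,\frac{d\eta}{\eta}.
\end{equation}
A pair of samples contributes only when its distance lies in $[\rho/2,\rho]$, so the integrand vanishes for large $\eta$. Following \eqref{eq:split}, define a signed measure $\nu$ on $B_*$ by
\begin{equation}\label{eq:nu}
\int f\,d\nu=\int_\Omega\bar f_x\,dx+U(f),\qquad U(f)=\int_{\Omega_r}\int f_x(u)\,p_x(u)\,du\,dx .
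\end{equation}
It has mass one, since $f_x=0$ when $f$ is constant.

Finally, fix a $W$-dense sequence of probability measures on the closed unit ball. The \emph{wave function estimator} $\widehat\mu_N$ is the first member whose distance to $\nu$ is within $\eps$ of the infimum. By the triangle inequality,
\begin{equation}\label{eq:project}
W(\widehat\mu_N,\mu_S)\le2W(\nu,\mu_S)+\eps .
\end{equation}

\section{Bound on the bias}
Let $\E'$ denote expectation over $X_1,\dots,X_m$, with the pilot samples fixed. On average, $p_x$ acts like a unit mass at $\nabla S(x)$.

\begin{lemma}[Reproducing Lemma]\label{lem:bias}
Let $S\in\Sa$, $x\in\Omega_r$, and let $F$ be a compactly supported Lipschitz function on $\R^d$. Then
\[
\Big|\E'\!\int F(u)p_x(u)\,du-F(\nabla S(x))\Big|\lesssim\eps\,\mathrm{Lip}(F).
\]
\end{lemma}

Apply this with $F=f_x$ and compare \eqref{eq:nu} with \eqref{eq:split}. The strip $\Omega\setminus\Omega_r$ has volume at most $2dr$, and $|f_x|\le4C_1$. Hence
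\begin{equation}\label{eq:bias}
\Big|\E'\!\int f\,d\nu-\int f\,d\mu_S\Big|\lesssim\eps+r\lesssim\eps
\qquad\text{for every $1$-Lipschitz }f .
\end{equation}

\section{Bound on the sampling error}
Let $\mathcal H$ be the dual of the real Hilbert space $H^1(B_*)/\R$ with norm $\|\nabla f\|_{L^2(B_*)}$. We regard $U$ as a random element of $\mathcal H$. For distinct $y,y'\in\Omega$ and $z=y-y'$, put
\begin{align}
q_{x,y,y'}(u)&=\int_\eps^\infty\frac{\widehat k(z/\rho)}{(2\pi\tau)^d}\,\phi_{x,\eta}(y)\overline{\phi_{x,\eta}(y')}\,e^{-iu\cdot z/\tau}\,\frac{d\eta}\eta,\label{eq:q}\\
\Lambda(y,y')(f)&=\mathrm{Re}\int_{\Omega_r}\int f_x(u)\,q_{x,y,y'}(u)\,du\,dx .\notag
\end{align}
Exchanging $y$ and $y'$ conjugates $q_{x,y,y'}$, so $\Lambda$ is symmetric. Convolution with $k_\eta$ multiplies $e^{-iu\cdot z/\tau}$ by $\widehat k(z/\rho)$. Therefore
\[
U=\frac1{m(m-1)}\sum_{\substack{n,n'\le m\\ n\ne n'}}\Lambda(X_n,X_{n'}).
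\]

\begin{lemma}[Pair Lemma]\label{lem:pair}
We have $\Lambda(y,y')=0$ if $|y-y'|>r$, and
\[
\E'\|\Lambda(X_1,X_2)\|_{\mathcal H}^2\lesssim r^{-d}\eps^{3-2d}\int_\Omega\Delta(x)^{d-1}dx .
\]
\end{lemma}

Let $\Lambda_1(y)=\int_\Omega\Lambda(y,y')\,dy'$. Hoeffding's variance formula for U-statistics \cite{Hoeffding}, applied to each coordinate in an orthonormal basis of $\mathcal H$, gives
\[
\E'\|U-\E'U\|_{\mathcal H}^2\le\frac4m\,\E'\|\Lambda_1(X_1)\|_{\mathcal H}^2+\frac{2}{m(m-1)}\,\E'\|\Lambda(X_1,X_2)\|_{\mathcal H}^2 .
\]
By the support property and the Cauchy--Schwarz inequality, $\E'\|\Lambda_1\|_{\mathcal H}^2\lesssim r^d\,\E'\|\Lambda\|_{\mathcal H}^2$. Since $Nr^d\le1$, both terms are $\lesssim N^{-2}\E'\|\Lambda\|_{\mathcal H}^2$. Now average over the pilot samples. Lemmas~\ref{lem:pilot} and~\ref{lem:pair} and the identity \eqref{eq:balance} yield
\begin{equation}\label{eq:var}
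\E\|U-\E'U\|_{\mathcal H}^2\lesssim N^{-2}r^{-d}\eps^{3-2d}\delta^{\alpha(d-1)}=\eps^2 .
\end{equation}

\section{Approximation error of the wave function method}
\begin{theorem}\label{thm:upper}
Let $d\ge2$, $0<\alpha<1$ and $N\ge4$, and let $\gamma$ be as in \eqref{eq:gamma}. With exact samples at independent uniform locations, the estimator of Section~\ref{sec:est} satisfies
\[
\sup_{S\in\Sa}\E\,W(\widehat\mu_N,\mu_S)\le C(d,\alpha)\,N^{-\gamma}.
\]
\end{theorem}
\begin{proof}
A $1$-Lipschitz function has $\|\nabla f\|_{L^2(B_*)}\lesssim1$. So \eqref{eq:nu} and \eqref{eq:bias} give
\[
W(\nu,\mu_S)\lesssim\eps+\|U-\E'U\|_{\mathcal H}.
\]
Take expectations and use \eqref{eq:var} and \eqref{eq:project}.
\end{proof}

This also bounds the error in the mass of a bin, the quantity studied in \cite{GR}, after integration over the position of the bin.

\begin{corollary}
Under the same assumptions, every box $E\subset\R^d$ with surface area $|\partial E|$ satisfies
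\[
\sup_{S\in\Sa}\E\int_{\R^d}|\widehat\mu_N(u+E)-\mu_S(u+E)|\,du\lesssim|\partial E|\,N^{-\gamma}.
\]
\end{corollary}
\begin{proof}
Integrate $\int|1_E(v-u)-1_E(v'-u)|\,du\le|\partial E|\,|v-v'|$ against an optimal coupling of $\widehat\mu_N$ and $\mu_S$.
\end{proof}

\begin{remark}[Nonuniform locations]
The same rate holds if the $X_n$ have an unknown density $w$ with known Lipschitz constant and known lower bound $w_0>0$. The constant then depends on these two numbers. A histogram $\widehat w$ of the pilot locations, truncated below at $w_0$, has the standard accuracy $(\E\|\widehat w-w\|_\infty^2)^{1/2}=O((\log N/N)^{1/(d+2)})$. Replace $\phi(X_n)$ by $\phi(X_n)/\widehat w(X_n)$ in \eqref{eq:Pt}. Lemma~\ref{lem:pilot} and \eqref{eq:var} change only by constants.

The mean of $\widetilde P$ is now the spectrum of $\phi w/\widehat w$, which differs from $P$ by $O(\|\widehat w-w\|_\infty)$ in $L^1$. Since $\|f_x*k_\eta\|_\infty\lesssim\min\{\eta,\Delta(x)^{d+1}\eta^{-d}\}$, the extra bias at $x$ is $O(\Delta(x)\|\widehat w-w\|_\infty)$. Its mean is $O(\delta^\alpha(\log N/N)^{1/(d+2)})$. This is $O(\eps)$, because $\alpha(1-\alpha)/D\le1/(4d)<1/(d+2)$.
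\end{remark}

\section{Optimality of the approximation error}
\begin{theorem}\label{thm:lower}
Let $d\ge2$, $0<\alpha<1$ and $N\ge4$. There is $c=c(d,\alpha)>0$ such that every estimator $\widehat\mu$ based on exact samples at $N$ independent uniform locations satisfies
\[
\sup_{S\in\Sa}\E\,W(\widehat\mu,\mu_S)\ge c\,N^{-\gamma}.
\]
\end{theorem}

We use Assouad's argument \cite{Tsybakov} in the following form. Let the law of the data depend on $\theta\in\{-1,1\}^J$, with $J$ finite. Suppose that flipping one coordinate changes this law by at most $1/2$ in total variation. Then, for numbers $t_j\in\R$ and $s_j\ge0$ and any statistics $\widehat t_j$,
\begin{equation}\label{eq:assouad}
2^{-|J|}\sum_\theta\sum_{j\in J}\E_\theta|\widehat t_j-t_j-\theta_js_j|\ge\frac12\sum_{j\in J}s_j .
\end{equation}
Indeed, for two parameters that differ only at $j$, the two $j$th expectations add up to at least $2s_j(1-\TV)\ge s_j$.

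\subsection{A random function with many scales}
Let $h$ be the power of $2$ in $(\delta/2,\delta]$. Let $\lambda\in(0,1)$ be a constant to be fixed later, and let $r_0$ be the power of $2$ in $(\lambda r/2,\lambda r]$. Put
\[
\eps_0=r_0^\alpha,\qquad\beta=\eps_0/h^\alpha .
\]
Implicit constants in this construction do not depend on $\lambda$. By \eqref{eq:r}, \eqref{eq:balance} and $\gamma<1/d$,
\begin{equation}\label{eq:scales}
N^2r_0^d\eps_0^{2d-1}h^{-\alpha(d-1)}\lesssim\lambda^D,\qquad
\frac{r_0}h\to0,\qquad\frac h{\eps_0}\to0\quad(N\to\infty).
\end{equation}
We take $N$ so large that $h\le1/4$ and $r_0\le h/2$.

The \emph{cells} are the cubes $\Gamma=4hn+[h,2h)^d$, $n\in\mathbb Z^d$, that lie in $\Omega$. Their total volume is $4^{-d}$, and the cubes $3\Gamma$ are disjoint and lie in $\Omega$. Let $\mathcal Q$ consist of all dyadic subcubes of cells with side between $r_0$ and $h$, inclusive. Those of side $r_0$ are called \emph{fine} and are denoted by $q$.

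Fix $\zeta\in C_c^\infty((-\frac32,\frac32)^d)$ with $\zeta=1$ on $[-\frac12,\frac12]^d$. Fix also a nonzero $\xi\in C_c^\infty((-\frac12,\frac12)^d)$ with $\int\xi=0$. Both are real. For $Q\in\mathcal Q$ of side $\ell$, and for a fine cube $q$, set
\begin{align*}
G_Q(x)&=h^{\alpha-1}\ell\;\zeta\Big(\frac{x-x_Q}\ell\Big)\big(\ell b_Q+V_Q\cdot(x-x_Q)\big),\\
F_q(x)&=r_0^{1+\alpha}\,\xi(y)\cos(\sigma_qy_1+\vartheta_q),\qquad y=\frac{x-x_q}{r_0}.
\end{align*}
The \emph{coefficients} $(b_Q,V_Q)$ are independent and uniform on $[-1,1]^{d+1}$. The phases $\vartheta_q$ are uniform on $[0,2\pi]$ and independent of each other and of all other variables. The law of the \emph{types} $\sigma_q\in\{0,1\}$ is given below. Define
\[
S_0=\kappa\Big(\frac{|x|^2}2+\sum_{Q\in\mathcal Q}G_Q\Big),\qquad S=S_0+\kappa\sum_qF_q,\qquad v_q=\nabla S_0(x_q).
\]

\begin{lemma}[Regularity Lemma]\label{lem:reg}
There is $\kappa=\kappa(d,\alpha)>0$ such that the following hold.
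\begin{enumerate}
\item[(a)] Always $S_0,S\in\Sa$, $|v_q-\kappa x_q|\lesssim h^\alpha$, and $|\nabla S-v_q|\le\eps_0$ on $q$.
\item[(b)] Let $q$ lie in the cell $\Gamma$. Given all coefficients other than $V_\Gamma$, the probability that $v_q$ lies in a prescribed ball of radius $\eps_0$ is $\lesssim\beta^d$.
\end{enumerate}
\end{lemma}

For $j\in\mathbb Z^d$ let $\Nj$ be the ball of radius $\eps_0$ about $u_j=u_0+8\eps_0j$. Let $J$ be the set of $j$ for which $\Nj$ meets the closed unit ball, so that $|J|\lesssim\eps_0^{-d}$. Put
\[
\pi_j=\sum_qr_0^d\,\Pr(v_q\in\Nj).
\]
The average of $\sum_{j\in J}\pi_j$ over $u_0\in[0,8\eps_0)^d$ is $32^{-d}$ times the volume of the unit ball. We fix $u_0$ such that
\begin{equation}\label{eq:mass}
\sum_{j\in J}\pi_j\gtrsim1 .
\end{equation}
For $\theta\in\{-1,1\}^J$, let the types be independent given the coefficients, with
\[
\Pr_\theta(\sigma_q=1\mid\text{coefficients})=
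\begin{cases}\frac12+\frac14\theta_j&\text{if }v_q\in\Nj\text{ for some }j\in J,\\[2pt] \frac12&\text{otherwise.}\end{cases}
\]
The whole construction is independent of the sample locations.

\subsection{Separation and indistinguishability}
Let $f_*(u)=|u|^2/4$ for $|u|\le2$ and $f_*(u)=(3-|u|)_+$ for $|u|\ge2$. Put
\[
f_j(u)=\eps_0f_*\Big(\frac{u-u_j}{\eps_0}\Big),\qquad T_j=\int f_j\,d\mu_S .
\]
The $f_j$ have disjoint supports, and every sum $\sum_j\pm f_j$ is $1$-Lipschitz. Hence
\begin{equation}\label{eq:test}
W(\widehat\mu,\mu_S)\ge\sum_{j\in J}\Big|\int f_j\,d\widehat\mu-T_j\Big| .
\end{equation}

\begin{lemma}[Separation Lemma]\label{lem:sep}
There are $c_1=c_1(d,\alpha)>0$ and numbers $t_j$ independent of $\theta$ such that
\[
\E_\theta T_j=t_j+c_1\eps_0\pi_j\theta_j,\qquad
\sum_{j\in J}\E_\theta|T_j-\E_\theta T_j|\lesssim\eps_0(h/\eps_0)^{d/2}.
\]
\end{lemma}

\begin{lemma}[Indistinguishability Lemma]\label{lem:hel}
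If $\theta$ and $\theta'$ differ in one coordinate, the corresponding laws of $(X_n,S(X_n))_{n\le N}$ are at total variation distance $\lesssim\lambda^{D/2}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\lambda=\lambda(d,\alpha)$ so that the distance in Lemma~\ref{lem:hel} is at most $1/2$. Since $S\in\Sa$ always, the worst-case risk is at least the average over $\theta$ of $\E_\theta W(\widehat\mu,\mu_S)$. By \eqref{eq:test}, Lemma~\ref{lem:sep} and \eqref{eq:assouad}, this average is at least
\[
\frac{c_1\eps_0}2\sum_{j\in J}\pi_j-C\eps_0(h/\eps_0)^{d/2}.
\]
By \eqref{eq:mass} and \eqref{eq:scales}, it is at least a constant times $N^{-\gamma}$ for large $N$. The minimax risk does not increase with $N$, so a smaller constant covers all $N\ge4$.
\end{proof}

\section{Comparison with deterministic locations and with gradient estimates}
Let $R(x)$ be the distance from $x$ to its $(d+1)$st nearest sample. No procedure can guarantee an error of smaller order than $R(x)^\alpha$ for $\nabla S(x)$. To see this, note that the open ball $B(x,R(x))$ holds at most $d$ samples. Some affine function with unit gradient vanishes at all of them and has a zero in the ball. Multiply it by $cR(x)^\alpha$ and by a smooth cutoff adapted to the ball. The result lies in $\Sa$, vanishes at every sample, and has a gradient of length $cR(x)^\alpha$ at $x$.

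Accordingly, fix any $c_0>0$, however small. Call a field $g:\Omega\to\R^d$ \emph{admissible} for $S$ if
\[
|g(x)-\nabla S(x)|\le c_0R(x)^\alpha\qquad\text{for all }x\in\Omega .
\]
A \emph{gradient-based rule} $\widehat\mu(X,g)$ receives only the locations $X=(X_n)$ and an admissible field. It may select, reweight and smooth the values of $g$ in any way. For instance, it may use only the tightest clusters.

\begin{theorem}\label{thm:compare}
Let $d\ge2$ and $0<\alpha<1$.
\begin{enumerate}
\item[(i)] Every deterministic algorithm that evaluates $S$ at $N$ points, possibly chosen adaptively, has $W(\widehat\mu,\mu_S)\ge c(d,\alpha)N^{-\alpha/d}$ for some $S\in\Sa$.
\item[(ii)] Let the locations be independent and uniform, and let $N\ge N_0(d,\alpha,c_0)$. For every gradient-based rule there are $S\in\Sa$ and an admissible field $g$, depending on $X$, such that
\[
\E\,W(\widehat\mu(X,g),\mu_S)\ge c(d,\alpha,c_0)\,N^{-\gamma_0}.
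\]
\end{enumerate}
Both constants $c$ are positive.
\end{theorem}
\begin{proof}
\textbf{Case (i).} This is the classical fooling argument \cite{Novak}. Run the algorithm on the zero function. Divide $\Omega$ into cubes of side $\ell=1/\lceil(2N)^{1/d}\rceil$. At least half of them have no queried point in their interior. Let $S$ be the sum of $c\ell^{1+\alpha}\xi((x-x_Q)/\ell)$ over those cubes, with $c$ so small that $S\in\Sa$. The algorithm gives the same output for $S$ and for $0$, whereas $W(\mu_S,\mu_0)=\int|\nabla S|\gtrsim\ell^\alpha$.

\textbf{Case (ii).} Constants may now depend on $c_0$. Let $r_1$ be the largest power of $2$ with $N^{d+1}r_1^{d(d+\alpha)}\le\lambda$, where $\lambda$ is a small constant. Let $\ell$ be the power of $2$ in $[r_1^\alpha,2r_1^\alpha)$. For large $N$ we have $r_1\le\ell/4$ and $\ell\le1$. Tile $\Omega$ by dyadic cubes $Q_j$ of side $\ell$ and center $x_j$. Let $\Phi_j$ be the sum of $r_1^{1+\alpha}\xi((x-x_q)/r_1)$ over the dyadic cubes $q\subset\frac12Q_j$ of side $r_1$. Put
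\[
S_\theta=a\Big(\frac{|x|^2}2+a\sum_{j:\,\theta_j=1}\Phi_j\Big).
\]
Choose $a>0$ so small that $S_\theta\in\Sa$, $a|\nabla\Phi_j|\le\ell/8$ and $a^2|\nabla\Phi_j|\le c_0r_1^\alpha$. The map $\nabla S_\theta/a$ sends $\frac12Q_j$ into $\frac34Q_j$ and fixes the rest of $Q_j$.

Take a $1$-Lipschitz function $\tilde f_j$, supported in $Q_j$, that equals $c|x-x_j|^2/\ell$ on $\frac34Q_j$. Let $f_j(u)=a\tilde f_j(u/a)$. Then \eqref{eq:test} holds for these functions, and $\int f_j\,d\mu_{S_\theta}$ depends only on $\theta_j$. Its two values differ by
\[
\frac{ca}\ell\int\big(2a(x-x_j)\cdot\nabla\Phi_j+a^2|\nabla\Phi_j|^2\big)dx
=\frac{ca^3}{\ell}\int|\nabla\Phi_j|^2dx\asymp\ell^{d+1},
\]
where we integrated by parts and used $\int\Phi_j=0$.

Call $Q_j$ \emph{blind} if $R\ge r_1$ on $Q_j$. Let $g$ be $\nabla S_\theta$ with the terms $\Phi_j$ of the blind cubes deleted. This field is admissible. If $Q_j$ is not blind, some sample lies in $3Q_j$ and $d$ others lie within $2r_1$ of it. This has probability $\lesssim N^{d+1}\ell^dr_1^{d^2}\lesssim\lambda$, and we fix $\lambda$ to make it at most $1/2$. When $Q_j$ is blind, $(X,g)$ does not depend on $\theta_j$. So \eqref{eq:assouad} applies and gives an average risk $\gtrsim\ell^{-d}\ell^{d+1}\asymp N^{-\gamma_0}$.
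\end{proof}

Part (ii) treats the gradient errors as arbitrary within their bound. It does not cover a method that exploits the structure of those errors, such as the high accuracy of one component along a close pair. That is the information the power spectrum uses.

\section{Discussion}
For $d\ge2$ and $0<\alpha<1$, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that exact samples at independent uniform locations give
\[
\inf_{\widehat\mu}\ \sup_{S\in\Sa}\E\,W(\widehat\mu,\mu_S)\asymp N^{-\frac\alpha d-\frac{\alpha(1-\alpha)}{d+(2d-1)\alpha}} .
\]
The lower bound on $\tau$ found in \cite{GR} comes from the grid. With random locations the wave function method can work well below it, and it attains the best possible rate over this class. The whole gain comes from the pairs of samples within distance $r$, whose expected number $O(N^2r^d)$ is $o(N)$.

Several questions remain. We have not treated $d=1$, where a pair already determines the derivative and the last integral in the proof of Lemma~\ref{lem:pair} diverges. The estimator uses $\alpha$ and the H\"older constant, and we do not know whether it can adapt to them without loss. We have also not studied noise, or the sample size at which the gain becomes visible in computation.

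\appendix
\section{Proof of Lemmas}\label{app}
\subsection{Proof of Pilot Lemma}
Let $Q\subset\Omega$ be a dyadic cube with side $\ell$ and lowest corner $a$; points on the upper faces of $\Omega$ are assigned to the adjacent cubes. Consider the $d+1$ subcubes of side $\ell/(4d)$ at the corners $a,a+\ell e_1,\dots,a+\ell e_d$. Call $Q$ \emph{filled} if each of them contains a pilot location. In that case let $z_0,\dots,z_d$ be the locations of smallest index in these subcubes.

Every entry of the matrix with rows $(z_i-z_0)/\ell$ is within $1/(2d)$ of the corresponding entry of the identity. Its inverse therefore has norm at most $2$. Define $g_Q$ by $g_Q\cdot(z_i-z_0)=S(z_i)-S(z_0)$ for $1\le i\le d$. For $x\in Q$, the mean value theorem gives
\[
|(g_Q-\nabla S(x))\cdot(z_i-z_0)|\le(\sqrt d\,\ell)^{1+\alpha}.
\]
Hence $|g_Q-\nabla S(x)|\le C_1\ell^\alpha$ with $C_1=2d^{3/2}$.

Let $Q$ be the smallest filled cube containing $x$, let $\ell(x)$ be its side, and set $g(x)=g_Q$. If there is none, set $\ell(x)=1$ and $g(x)=0$. In both cases take $\Delta(x)=C_1\ell(x)^\alpha$. For dyadic $t\le1$, the event $\ell(x)>t$ implies that the cube of side $t$ containing $x$ is not filled. Thus
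\[
\Pr(\ell(x)>t)\le(d+1)\exp\big(-\lfloor N/2\rfloor(t/4d)^d\big).
\]
Summing over dyadic $t\ge\delta$ gives the moment bound.\qed

\subsection{Proof of Localization Lemma}
The cutoff in the definition of $f_x$ is bounded by $1$ and has Lipschitz constant $1/\Delta(x)$. So
\[
|\nabla f_x|\le|\nabla f|+|f-\bar f_x|/\Delta(x)\qquad\text{on }B_x .
\]
Poincar\'e's inequality on $B_x$ gives the $L^2$ bound. If $f$ is $1$-Lipschitz, then $|f-\bar f_x|\le4\Delta(x)$ on $B_x$, which gives the two pointwise bounds. By Lemma~\ref{lem:pilot} the cutoff equals $1$ at $\nabla S(x)$, and \eqref{eq:split} follows.\qed

\subsection{Proof of Reproducing Lemma}
Assume $\mathrm{Lip}(F)=1$ and put $v=\nabla S(x)$. Expanding \eqref{eq:Pt} shows that
\[
\E'|(k_\eta*\widetilde P_{x,\eta})(u)|\lesssim\tau^{-d}\|\phi_{x,\eta}\|_1^2\lesssim\eta^{-d}.
\]
So Fubini's theorem applies. By \eqref{eq:unbiased} and the evenness of $k$,
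\begin{equation}\label{eq:mean}
\E'\!\int Fp_x=\int_\eps^\infty\!\int(F*k_\eta)(u)\,P_{x,\eta}(u)\,du\,\frac{d\eta}\eta .
\end{equation}

Let $\phi^0$ and $P^0$ be obtained from $\phi_{x,\eta}$ and $P_{x,\eta}$ by replacing $S(y)$ with $S(x)+v\cdot(y-x)$. On the window the two phases differ by at most $\rho^{1+\alpha}/\tau=\rho^\alpha/\eta$. Both wave functions have unit $L^2$ norm. Plancherel's theorem and the Cauchy--Schwarz inequality give
\[
\|P_{x,\eta}-P^0\|_1\le2\|\phi_{x,\eta}-\phi^0\|_2\le2\rho^\alpha/\eta .
\]
Since $\int k=0$, we have $\|F*k_\eta\|_\infty\lesssim\eta$. Replacing $P_{x,\eta}$ by $P^0$ therefore changes \eqref{eq:mean} by at most a constant times
\[
\int_\eps^\infty\rho^\alpha\,\frac{d\eta}\eta=\frac{4r^\alpha}\alpha=\frac{4\eps}{\alpha}.
\]

The characteristic function of $P^0$ is
\[
\int P^0(u)e^{it\cdot u}du=\int\phi^0(y+\tau t)\overline{\phi^0(y)}\,dy=e^{it\cdot v}A(\eta t).
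\]
After the replacement, the right side of \eqref{eq:mean} thus equals
\[
\frac1{(2\pi)^d}\int_\eps^\infty\!\int\widehat F(t)\psi(\eta|t|)e^{it\cdot v}dt\,\frac{d\eta}\eta=(F*K_\eps)(v),
\qquad\widehat K(t)=\int_{|t|}^\infty\psi(s)\frac{ds}s ,
\]
where $K_\eps(u)=\eps^{-d}K(u/\eps)$. The double integral converges absolutely because $\widehat F$ is bounded and $\psi\ge0$. The function $\widehat K$ is smooth, compactly supported, and equal to $1$ near the origin. So $K$ is a Schwartz function of integral $1$, and $|(F*K_\eps)(v)-F(v)|\lesssim\eps$.\qed

\subsection{Proof of Pair Lemma}
The integrand of \eqref{eq:q} vanishes unless $|z|\le\rho\le2|z|$ and $|x-y|\le\rho$. Since $\rho\le r$, this proves the support property. Let $0<|z|\le r$, and put
\[
e=z/|z|,\qquad\eta_z=\eps(r/|z|)^4 .
\]
On the support of the integrand, $\rho\asymp|z|$, $\eta\asymp\eta_z$ and $\tau\asymp|z|\eta_z$.

Substitute $\omega=|z|/\tau$. Since $\tau$ is a constant times $\eta^{3/4}$, we have $d\eta/\eta=-\frac43\,d\omega/\omega$. Hence
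\[
q_{x,y,y'}(u)=\int b(\omega)e^{-i\omega\,e\cdot u}d\omega,
\]
where $b$ is supported in $\omega\asymp1/\eta_z$ and satisfies $|b|\lesssim(\tau\rho)^{-d}\omega^{-1}\asymp|z|^{-2d}\eta_z^{1-d}$. Define
\[
G(s)=\int\frac{b(\omega)}{-i\omega}e^{-i\omega s}d\omega .
\]
Then $q_{x,y,y'}(u)=G'(e\cdot u)$, and Plancherel's theorem on the line gives
\[
\|G\|_{L^2(\R)}^2=2\pi\int|b|^2\omega^{-2}d\omega\lesssim|z|^{-4d}\eta_z^{3-2d}.
\]

The sections of $B_x$ orthogonal to $e$ have area $\lesssim\Delta(x)^{d-1}$. Integrating by parts and using Lemma~\ref{lem:local}, we obtain
\[
\Big|\int f_x\,q_{x,y,y'}\,du\Big|=\Big|\int_{B_x}G(e\cdot u)\,e\cdot\nabla f_x\,du\Big|
\lesssim\Delta(x)^{\frac{d-1}2}|z|^{-2d}\eta_z^{\frac32-d}\,\|\nabla f\|_{L^2(B_*)} .
\]
Integrate over $|x-y|\le2|z|$ and apply the Cauchy--Schwarz inequality:
\[
\|\Lambda(y,y')\|_{\mathcal H}^2\lesssim|z|^{-3d}\eta_z^{3-2d}\int_{\Omega\cap B(y,2|z|)}\Delta(x)^{d-1}dx .
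\]
Integration over $y$, with $z$ fixed, turns the last integral into at most $C|z|^d\int_\Omega\Delta^{d-1}$. Finally,
\[
\int_{|z|\le r}|z|^{-2d}\eta_z^{3-2d}dz=C\,r^{-d}\eps^{3-2d}\int_0^1s^{7d-13}ds ,
\]
and the last integral is finite because $d\ge2$.\qed

\subsection{Proof of Regularity Lemma}
The functions $G_Q$ of one side $\ell$ have supports with bounded overlap. Their sum has gradient $\lesssim h^{\alpha-1}\ell$ and Hessian $\lesssim h^{\alpha-1}$. The $\alpha$-H\"older seminorm of its gradient is therefore $\lesssim(\ell/h)^{1-\alpha}$. Sum over dyadic $\ell\le h$, using $\alpha<1$. The gradient of $\sum_QG_Q$ is then $\lesssim h^\alpha$ and has H\"older seminorm $\lesssim1$. The $F_q$ have disjoint supports, and the gradient of $\sum_qF_q$ is $\lesssim\eps_0$ with H\"older seminorm $\lesssim1$. A fine cube has diameter $\sqrt d\,r_0$. This proves (a) for small $\kappa$.

If $q\subset Q$ and $Q$ has side $\ell$, the cutoff in $G_Q$ equals $1$ near $x_q$. Thus
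\begin{equation}\label{eq:vq}
v_q=\kappa h^{\alpha-1}\ell\,V_Q+\text{terms not involving }(b_Q,V_Q).
\end{equation}
Taking $Q=\Gamma$ shows that the conditional density of $v_q$ is at most $(2\kappa h^\alpha)^{-d}$. This proves (b).\qed

\subsection{Proof of Separation Lemma}
Condition on the coefficients and write $T_j=\int_\Omega f_j(\nabla S)\,dx$. The parameter $\theta$ affects only fine cubes $q$ for which $v_q$ lies in one of the balls. If $v_q\in\mathcal N_i$ with $i\ne j$, then $|\nabla S-u_i|\le2\eps_0$ on $q$, so $f_j(\nabla S)=0$ there. If $v_q\in\Nj$, then on $q$
\[
f_j(\nabla S)=\frac{|\nabla S_0-u_j+\kappa\nabla F_q|^2}{4\eps_0}.
\]
The mean of $\nabla F_q$ over $\vartheta_q$ is zero. The mean of $|\nabla F_q|^2$ is $\frac12\eps_0^2(|\nabla\xi(y)|^2+\sigma_q\xi(y)^2)$. Changing $\sigma_q$ from $0$ to $1$ therefore raises the mean contribution of $q$ by $\kappa^2\|\xi\|_2^2\,\eps_0r_0^d/8$. This proves the first claim, with $c_1=\kappa^2\|\xi\|_2^2/32$.

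The integrals of $f_j(\nabla S)$ over the cubes $3\Gamma$ are independent and lie in $[0,\eps_0(3h)^d]$. The integral over the rest of $\Omega$ is nonnegative and deterministic. Hence $\mathrm{Var}_\theta T_j\le\eps_0(3h)^d\,\E_\theta T_j$. Since $\sum_jT_j\le\eps_0$,
\[
\sum_{j\in J}(\mathrm{Var}_\theta T_j)^{1/2}\le\big(|J|\,\eps_0^2(3h)^d\big)^{1/2}\lesssim\eps_0(h/\eps_0)^{d/2}.
\]
This proves the second claim.\qed

\subsection{Proof of Indistinguishability Lemma}
Let $\theta$ and $\theta'$ differ only at $j$. We use the squared Hellinger distance $\Hel^2=\int(\sqrt{d\Pr}-\sqrt{d\Pr'})^2$. It satisfies $\TV^2\le\Hel^2\le2\,\TV$ and is subadditive for product measures \cite{Tsybakov}.

Given the locations, the vectors of values observed in the different cubes $3\Gamma$ are independent, and all other values are deterministic. Let $\Hel_\Gamma^2$ be the squared distance between the two conditional laws of the vector $Y$ observed in $3\Gamma$. The locations have the same law under both parameters, so
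\begin{equation}\label{eq:tensor}
\Hel^2\le\E\sum_\Gamma\Hel_\Gamma^2 .
\end{equation}
Call a fine cube $q$ \emph{relevant} if $\Pr(v_q\in\Nj)>0$. By Lemma~\ref{lem:reg}(a), the number of relevant cubes is $\lesssim(h^\alpha/r_0)^d$. Call $q$ \emph{crowded} if it contains at least two samples. In Steps 1 and 2 the locations are fixed and distinct.

\medskip\noindent\textbf{Step 1: only crowded cubes matter.}
Given the coefficients, the values in different fine cubes are independent. At a single point, $F_q$ has the same law for both types, because $\vartheta_q$ is uniform. We may therefore replace the types of all uncrowded cubes by independent fair coins, without changing the law of $Y$. The two models can then be coupled so that they agree unless some crowded cube has $v_q\in\Nj$. Lemma~\ref{lem:reg}(b) gives
\begin{equation}\label{eq:crude}
\Hel_\Gamma^2\lesssim\beta^d\,\#\{q\subset\Gamma:\ q\text{ is crowded and relevant}\}.
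\end{equation}

\medskip\noindent\textbf{Step 2: an isolated pair sees one direction.}
Call a crowded cube $q\subset\Gamma$ \emph{isolated} if it is the only crowded cube in $\Gamma$ and $3q$ contains exactly two samples. For such $q$, let $Q$ be the largest dyadic cube with $q\subset Q\subsetneq\Gamma$ such that $3Q$ contains exactly two samples. Denote its side by $\ell=\ell(q)\in[r_0,h/2]$. We claim that
\begin{equation}\label{eq:fine}
\Hel_\Gamma^2\lesssim\beta^{2d-1}(h/\ell)^{d-1}.
\end{equation}

Let $\Pr_0$ be the model in which $\sigma_q$ is also an independent fair coin. Under $\Pr_0$, all coefficients, types and phases of the cell are independent. After the replacement in Step 1, the law of these variables under $\theta$ has density
\[
1+\big(\sigma_q-\tfrac12\big)\sum_{i\in J}\theta_i1\{v_q\in\mathcal N_i\}
\]
with respect to $\Pr_0$. The likelihood ratio $L_\theta$ of $Y$ is the conditional expectation of this density given $Y$. With $\mathcal E=\{v_q\in\Nj\}$, it follows that
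\[
L_\theta,L_{\theta'}\ge\tfrac12,\qquad|L_\theta-L_{\theta'}|\le\Pr_0(\mathcal E\mid Y).
\]
Consequently
\begin{equation}\label{eq:post}
\Hel_\Gamma^2\le\E_0\big[\Pr_0(\mathcal E\mid Y)^2\big].
\end{equation}

Let $x,x'$ be the two samples in $q$, and let $e=(x'-x)/|x'-x|$. The function $G_Q$ is affine on $Q$ and vanishes at every other sample. So $Y$ depends on $(b_Q,V_Q)$ only through
\[
Z=\big(b_Q+V_Q\cdot(x-x_Q)/\ell,\ V_Q\cdot e\big)\in\R^2 .
\]
Let $Z'$ collect all variables of the cell other than $(b_Q,V_Q)$. Then $Y$ is a function of $(Z,Z')$.

Let $V^\perp$ be the component of $V_Q$ orthogonal to $e$. The linear map $(b_Q,V_Q)\mapsto(Z,V^\perp)$ preserves volume. Hence $(Z,V^\perp)$ has a density bounded by $1$, and under $\Pr_0$ it is independent of $Z'$. The density $p_Z$ of $Z$ is supported in a bounded set that depends only on $d$, so $\E_0[1/p_Z(Z)]\lesssim1$.

By \eqref{eq:vq}, given $(Z,Z')$, the event $\mathcal E$ confines $V^\perp$ to a $(d-1)$-dimensional ball of radius $\eps_0/(\kappa h^{\alpha-1}\ell)=\beta h/(\kappa\ell)$. Therefore
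\[
\Pr_0(\mathcal E\mid Z,Z')\lesssim(\beta h/\ell)^{d-1}/p_Z(Z).
\]
Since $Q\ne\Gamma$, the vector $Z$ does not involve $V_\Gamma$, and Lemma~\ref{lem:reg}(b) gives $\Pr_0(\mathcal E\mid Z)\lesssim\beta^d$. By \eqref{eq:post} and Jensen's inequality,
\[
\Hel_\Gamma^2\le\E_0\big[\Pr_0(\mathcal E\mid Z,Z')^2\big]
=\E_0\big[1_{\mathcal E}\,\Pr_0(\mathcal E\mid Z,Z')\big]
\lesssim\Big(\frac{\beta h}\ell\Big)^{d-1}\E_0\Big[\frac{\Pr_0(\mathcal E\mid Z)}{p_Z(Z)}\Big].
\]
This proves \eqref{eq:fine}.

\medskip\noindent\textbf{Step 3: averaging over the locations.}
Fix a fine cube $q$ and put $p=N^2r_0^{2d}$. We use union bounds and $N\le h^{-d}$. The probability that $q$ is crowded is at most $p$.

If $q$ is crowded but not isolated, then $3q$ holds a third sample or another fine cube of the same cell is crowded. This has probability at most
\[
p\big[N(3r_0)^d+(h/r_0)^dN^2r_0^{2d}\big]\lesssim p\,(r_0/h)^d=p\,\beta^{d/\alpha}\le p\,\beta^{d-1}.
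\]
If $q$ is isolated and $\ell(q)=\ell<h/2$, then the triple of the parent of $Q$ holds a third sample. Hence
\[
\Pr\big(q\text{ is isolated and }\ell(q)=\ell\big)\lesssim p\,(\ell/h)^d .
\]
This bound also holds for $\ell=h/2$, since an isolated cube is crowded.

In \eqref{eq:tensor}, use \eqref{eq:fine} for the cells that contain a relevant isolated cube and \eqref{eq:crude} for all other cells. In the latter cells, every relevant crowded cube is non-isolated. Summing over relevant cubes and over dyadic $\ell\le h/2$ gives
\[
\Hel^2\lesssim\Big(\frac{h^\alpha}{r_0}\Big)^dp\,\beta^{2d-1}\Big(1+\sum_\ell\frac\ell h\Big)
\lesssim N^2r_0^d\,\eps_0^{2d-1}h^{-\alpha(d-1)}\lesssim\lambda^D,
\]
by \eqref{eq:scales}. The lemma follows from $\TV\le\Hel$.\qed

\begin{thebibliography}{99}
\bibitem{AL} P.~M. Aronow and P. Lopatto, \emph{Nearly-minimax variance estimation under rough random design}, arXiv:2607.13170.
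\bibitem{BFH} R. Beran, A. Feuerverger and P. Hall, \emph{On nonparametric estimation of intercept and slope distributions in random coefficient regression}, Ann. Statist., 24 (1996), pp.~2569--2592.
\bibitem{Dalal} N. Dalal and B. Triggs, \emph{Histograms of oriented gradients for human detection}, in Proc. IEEE CVPR, 2005, pp.~886--893.
\bibitem{Dob} E. Dobriban, R. Mukherjee, J.~M. Robins and Z. Wang, \emph{Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach}, arXiv:2609.08783.
\bibitem{Eft} A. Eftekhari, M.~B. Wakin, P. Li and P.~G. Constantine, \emph{Randomized learning of the second-moment matrix of a smooth function}, arXiv:1612.06339.
\bibitem{GR} K.~S. Gurumoorthy and A. Rangarajan, \emph{Error bounds for gradient density estimation computed from a finite sample set using the method of stationary phase}, arXiv:1404.1147.
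\bibitem{GRC} K.~S. Gurumoorthy, A. Rangarajan and J. Corring, \emph{Gradient density estimation in arbitrary finite dimensions using the method of stationary phase}, arXiv:1211.3038.
\bibitem{HKM} S. Hoderlein, J. Klemel\"a and E. Mammen, \emph{Analyzing the random coefficient model nonparametrically}, Econometric Theory, 26 (2010), pp.~804--837.
\bibitem{Hoeffding} W. Hoeffding, \emph{A class of statistics with asymptotically normal distribution}, Ann. Math. Statist., 19 (1948), pp.~293--325.
\bibitem{KS} D. Krieg and M. Sonnleitner, \emph{Random points are optimal for the approximation of Sobolev functions}, arXiv:2009.11275.
\bibitem{Masry} E. Masry, \emph{Poisson sampling and spectral estimation of continuous-time processes}, IEEE Trans. Inform. Theory, 24 (1978), pp.~173--183.
\bibitem{Novak} E. Novak, \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}, Lecture Notes in Math. 1349, Springer, 1988.
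\bibitem{SS} H.~S. Shapiro and R.~A. Silverman, \emph{Alias-free sampling of random noise}, J. Soc. Indust. Appl. Math., 8 (1960), pp.~225--248.
\bibitem{Shen} Y. Shen, C. Gao, D. Witten and F. Han, \emph{Optimal estimation of variance in nonparametric regression with random design}, arXiv:1902.10822.
\bibitem{Tsybakov} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.
\end{thebibliography}
\end{document}
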